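\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\intsim}{\Sigma^{\circ}}
\newcommand{\prob}{\mathcal{P}(\X)}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{A Third Population Gives a Short Proof That\\ Distribution-Dependent Decompositions Misattribute}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two populations have different mean outcomes, an analyst may want to know how much of the gap comes from the covariates and how much from the way outcomes respond to them.
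Functional decompositions can be used to split the gap, but they may report a difference in response where there is none.
\citet{quintero2025} showed that a smooth decomposition of a function of discrete covariates always avoids this error exactly when its Jacobian in the covariate distribution has identical columns, or equivalently when it ignores that distribution.
Their proof combines a second-order expansion, a limit, and a matrix characterization that rests on three lemmas.
We give a proof that needs none of these.
Comparing both populations with a third shows that the difference of their components has mean zero under every distribution, and two choices of the third population then show that it vanishes at any given point.
The argument requires no regularity and covers countably infinite covariate spaces.
It also proves the continuous version of the theorem, which Quintero et al.\ conjectured.
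\end{abstract}

\section{Introduction}
\label{sec:intro}

\textbf{Motivating Examples.}
\begin{enumerate}
\item A district analyst finds that average test scores ($Y$) differ between schools H and K.
In truth, students with the same background ($X$) do equally well at either school, and only enrollment differs.
She splits her regression function into additive components, once for each school, and averages the change in each component over the students of H.
If one of these averages is nonzero, she may wrongly blame the teaching.
Which ways of splitting are sure to return zero?

\item Her colleague at a third school, M, has the same regression function and uses a method with this guarantee.
He compares M with H, and then M with K.
Both comparisons average over his own students, and both return zero.
So the components for H and K have the same average over the students of M, whoever those students are.
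Can the components for H and K then differ at all?
\end{enumerate}

The main theorem of \citet[Theorem~4 and Corollary~1]{quintero2025} answers the first question for discrete covariates: under a smoothness assumption, the only safe methods are those that ignore the covariate distribution.
Our observation is that the second example is nearly a complete proof of this theorem.
Two functions with the same mean under every distribution are equal.

Written out, the argument takes two displayed equations, and it uses neither differentiability nor continuity in the distribution.
Derivatives enter only to restate the conclusion as the Jacobian condition in the original theorem.
Removing the smoothness assumption matters in practice, since we show that functional ANOVA (FANOVA) can violate it.
The same subtraction also settles the continuous case \citep[Conjecture~2]{quintero2025}.

Section~\ref{sec:related} sets notation and reviews the earlier proof, and Section~\ref{sec:framework} defines misattribution.
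Section~\ref{sec:examples} gives two examples that suggest avoiding derivatives.
Section~\ref{sec:main}, which does not depend on those examples, proves the discrete and continuous characterizations.
Section~\ref{sec:conclusion} concludes.

\section{Related work and notation}
\label{sec:related}

\subsection{Notation}

The covariate vector $X$ takes values in $\X\subseteq\R^d$, and $[d]=\{1,\dots,d\}$.
We write $H$, $K$, $M$ for distributions of $X$ and $h$, $k$, $m$ for their mass functions or densities.
The point mass at $x$ is $\delta_x$, and $\mathbf 1$ is the vector of ones.
When $\X$ is finite or countably infinite, $\intsim$ is the set of distributions that give positive mass to every point of $\X$.
When $\X$ is compact with positive Lebesgue measure, $\prob$ is the set of distributions with a continuous, strictly positive density on $\X$.
Any statement that an expectation equals zero includes the statement that the integrand is integrable.

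\subsection{Decompositions of means and of functions}

The Kitagawa-Oaxaca-Blinder (KOB) decomposition \citep{kitagawa1955,oaxaca1973,blinder1973} uses a linear model to divide a gap in means between the covariates and the regression coefficients.
\citet{quintero2025} replace the linear terms by the components of an additive functional decomposition, such as FANOVA \citep{stone1994,hooker2007} or Accumulated Local Effects \citep{apley2020}.
Later work studies the choice of reference population \citep{quintero2026} and a game-theoretic alternative \citep{koh2026}.

We use FANOVA only for illustration, and only on a finite product grid with $K\in\intsim$.
There it is the unique way to write $f=\sum_{S\subseteq[d]}f_S$ such that each $f_S$ depends only on $x_S$ and is orthogonal in $L^2(K)$ to every function of $x_V$ for every $V\subsetneq S$.
In particular, $f_S$ has mean zero under $K$ when $S\neq\emptyset$.
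\citet{ferrere2026} give an explicit basis for these components.

\subsection{The earlier proof}

The only earlier proof of the discrete characterization that we know is the original one \citep[Appendix~C.1]{quintero2025}, which is written for a finite-dimensional simplex.
It uses a uniform Hessian bound to expand the decomposition with a quadratic remainder, and it passes to a limit to obtain a bilinear condition on the Jacobian.
It then classifies the matrices that satisfy this condition (their Lemmas~5--7 and Proposition~1).
Independence of the distribution is deduced last, from the form of the Jacobian.
We reverse this order and prove independence directly.

Both of our steps have relatives in that proof.
Its step~(5) sets the mean of a small increment of the decomposition to zero.
If the averaging distribution there is read as arbitrary, that step is an implicit use of our Equation~\ref{eq:third}.
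Its Lemma~7 is the elementary fact that only the zero vector is orthogonal to all of $\intsim$, which our Equation~\ref{eq:point} proves in one line.
What we add is that these two facts, applied to the components themselves, already give the theorem.

\subsection{Scoring rules}

A map from distributions to functions on $\X$ is formally a scoring rule \citep{hendrickson1971,gneiting2007}.
Up to sign, the quantity $\Delta$ below is the divergence associated with that rule.
We use no result from this literature, but Example~\ref{ex:brier} is borrowed from it.

\section{Additive decompositions and misattribution}
\label{sec:framework}

We work in the framework of \citet{quintero2025}.
An \textit{additive decomposition} $\mL$ takes a function $f:\X\to\R$ and a distribution $K$, and returns measurable components $\mL(f,K,S):\X\to\R$, one for each $S\subseteq[d]$, whose sum is $f$.
Suppose two populations have covariate distributions $H,K$ and regression functions $f^H,f^K$.
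The part of the gap in means that is assigned to the dependence of $Y\mid X$ on the features in $S$ is
\[
\E_H\bigl[\mL(f^K,K,S)(X)-\mL(f^H,H,S)(X)\bigr].
\]
This term ought to vanish when $f^H=f^K=f$.
From now on we fix $f$ and $S$ and abbreviate
\begin{equation}
\label{eq:delta}
L_K:=\mL(f,K,S),\qquad \Delta(H,K):=\E_H[L_K-L_H].
\end{equation}

\begin{definition}
The decomposition \textit{misattributes} at $(f,S)$ on a class of distributions unless $\Delta(H,K)=0$ for all $H$ and $K$ in the class.
\end{definition}

Our theorems hold for each pair $(f,S)$ separately, so they also characterize the decompositions that misattribute at no pair.

\section{Limits of arguments based on derivatives}
\label{sec:examples}

Assumption~1 of \citet{quintero2025} asks that $K\mapsto L_K$ be twice continuously differentiable on $\intsim$, with a uniformly bounded second derivative.
Our first example shows that this assumption can exclude FANOVA.
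It therefore disproves the regularity half of their Conjecture~1; the other half is true and follows from Corollary~\ref{cor:centered} below.

\begin{example}[FANOVA]
\label{ex:fanova}
Let $\X=\{0,1\}^2$, $f(x)=x_1x_2$, and $S=\{1,2\}$. The FANOVA component satisfies
\[
L_K(0,0)=\frac{1/k(0,0)}{\sum_{y\in\X}1/k(y)}.
\]
This function is not Lipschitz on $\intsim$, so its second derivative is unbounded.
Appendix~\ref{app:fanova} contains the calculation.
\end{example}

For continuous covariates, \citet[Theorem~5]{quintero2025} derive a necessary first-order condition: every directional derivative of the component at $K$ must have mean zero under $K$.
They suggest that imposing it at every $K$ might force the component to be constant in $K$.
Our second example shows that it does not.

\begin{example}[Quadratic score, after \citealp{brier1950}]
\label{ex:brier}
Let $\X=[0,1]^2$, and let the subscript $1$ denote the marginal in the first coordinate. For $S=\{1\}$, set
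\[
L_K(x)=2k_1(x_1)-\int_0^1 k_1(u)^2\,du,
\]
and assign $f-L_K$ to the subset $\{1,2\}$.
The derivative of $L_K$ in a direction $\phi$ is $2\phi_1(x_1)-2\int k_1\phi_1$, which has mean zero under $K$.
Yet $L_K$ depends on $K$, and $\Delta(H,K)=-\int(h_1-k_1)^2$.
\end{example}

So information is lost if we expand $\Delta(H,K)$ only to first order around $H=K$.
In the next section we keep that information by letting the averaging distribution vary separately from the two distributions being compared.

\section{Why does dependence on the distribution force misattribution?}
\label{sec:main}

\subsection{The discrete setting}

Let $\X$ be finite or countably infinite.
Differentiability is needed only to give meaning to the Jacobian in part~(c) below.
We call $K\mapsto L_K$ \textit{differentiable} if, for each $x$, the map $k\mapsto L_K(x)$ is given by a Fr\'echet differentiable function on a neighborhood of $\intsim$ in $\ell^1(\X)$.
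For finite $\X$ this is ordinary differentiability, a weaker requirement than Assumption~1 of \citet{quintero2025}.
The Jacobian has entries $\mJ(K)_{xy}=\partial L_K(x)/\partial k(y)$, and the derivative of $L_K(x)$ in a direction $v$ is $\sum_y \mJ(K)_{xy}v(y)$.

\begin{theorem}[Discrete characterization]
\label{thm:discrete}
For any additive decomposition and any $f$ and $S$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Delta(H,K)=0$ for all $H,K\in\intsim$;
\item[(b)] $L_K=L_H$ for all $H,K\in\intsim$.
\end{enumerate}
If $K\mapsto L_K$ is differentiable, they are also equivalent to:
\begin{enumerate}
\item[(c)] for every $K\in\intsim$ there is a vector $\mathbf c_K$ with $\mJ(K)=\mathbf c_K\mathbf 1^T$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Fix $H,K\in\intsim$ and put $g=L_K-L_H$.
For every $M\in\intsim$ we have $g=(L_K-L_M)-(L_H-L_M)$, so
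\begin{equation}
\label{eq:third}
\E_M[g]=\Delta(M,K)-\Delta(M,H)=0.
\end{equation}
For every $x\in\X$, both $H$ and $(H+\delta_x)/2$ belong to $\intsim$, so
\begin{equation}
\label{eq:point}
g(x)=2\,\E_{(H+\delta_x)/2}[g]-\E_H[g]=0.
\end{equation}

(b)$\Rightarrow$(a). The integrand in Equation~\ref{eq:delta} is zero.

(b)$\Rightarrow$(c). For $y,z\in\X$ and small $|t|$, the distribution $K+t(\delta_y-\delta_z)$ belongs to $\intsim$, so its component does not depend on $t$.
Differentiating at $t=0$ shows that columns $y$ and $z$ of $\mJ(K)$ are equal.

(c)$\Rightarrow$(b). The segment $K_t=H+t(K-H)$, $0\le t\le1$, lies in $\intsim$, and along it
$\frac{d}{dt}L_{K_t}(x)=\mathbf c_{K_t}(x)\sum_y\bigl(k(y)-h(y)\bigr)=0$ for every $x$.
\end{proof}

The equivalence of (a) and (c) contains Theorem~4 of \citet{quintero2025}.
The equivalence of (a) and (b) is their Corollary~1 with its regularity assumption removed.

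\begin{remark}
The vector in (c) must be allowed to depend on $K$, because it only records how the component is extended off the simplex.
Adding $(\mathbf 1^Tk-1)\,v(k)$ for a smooth vector-valued $v$ changes nothing on $\intsim$ but adds $v(k)\mathbf 1^T$ to the Jacobian there.
\end{remark}

Because (a) and (b) are equivalent without regularity, the theorem applies to FANOVA in spite of Example~\ref{ex:fanova}.

\begin{corollary}[Centered components]
\label{cor:centered}
Suppose $\E_K[L_K]=0$ for all $K\in\intsim$.
Then the decomposition misattributes at $(f,S)$ on $\intsim$ if and only if $L_K\neq0$ for some $K\in\intsim$.
In particular, on a finite product grid, FANOVA misattributes for every nonconstant $f$ at some nonempty $S$.
\end{corollary}

\begin{proof}
If there is no misattribution, Theorem~\ref{thm:discrete} shows that all the $L_K$ equal one function $g$.
Centering gives $\E_M[g]=0$ for all $M\in\intsim$, so $g=0$ as in Equation~\ref{eq:point}.
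The converse is immediate.
Finally, a nonconstant $f$ has a nonzero FANOVA component with $S\neq\emptyset$, and such components are centered.
\end{proof}

\subsection{The continuous setting}

Equation~\ref{eq:third} makes no use of discreteness.
To treat densities, we only have to replace point masses by continuous test functions.

\begin{theorem}[Continuous characterization]
\label{thm:continuous}
Let $\X\subseteq\R^d$ be compact with positive Lebesgue measure.
Then $\Delta(H,K)=0$ for all $H,K\in\prob$ if and only if, for all $H,K\in\prob$, we have $L_K=L_H$ almost everywhere.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ The integrand in Equation~\ref{eq:delta} is zero almost everywhere.

$(\Rightarrow)$ Put $g=L_K-L_H$.
As in Equation~\ref{eq:third}, $\E_M[g]=0$ for every $M\in\prob$.
Taking $M$ uniform shows that $g$ is Lebesgue integrable.
By rescaling, $\int_\X gu\,dx=0$ for every strictly positive continuous $u$, and by taking differences the same holds for every continuous $u$.
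For a nonempty closed set $F\subseteq\X$, take $u(x)=\max\{0,1-n\operatorname{dist}(x,F)\}$ and let $n\to\infty$.
Dominated convergence gives $\int_F g\,dx=0$.
Every set of positive Lebesgue measure contains a closed set of positive measure, so $\{g>0\}$ and $\{g<0\}$ are both null.
\end{proof}

Theorem~\ref{thm:continuous} proves Conjecture~2 of \citet{quintero2025}.
The conjecture assumes that $\Delta(K+\phi,K)=0$ for every $K\in\prob$ and every perturbation $\phi$ for which $k+\phi$ is again a density in $\prob$.
Taking $\phi=h-k$ gives our hypothesis.
The components in the conjecture are elements of $L^2(\X)$, where equality means equality almost everywhere.
This qualification is unavoidable, since changing a component on a null set does not change $\Delta$.
The conjecture's assumptions of continuity in $f$ and of measurability and differentiability in $K$ are not needed.

\section{Conclusion}
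\label{sec:conclusion}

A guarantee against misattribution for all pairs of populations also covers comparisons with any third population.
Subtracting two such comparisons shows that each component is the same for all covariate distributions.
This gives the discrete characterization of \citet{quintero2025} in a few lines, removes its smoothness assumption, and proves its continuous counterpart.

The proof also shows where a distribution-dependent method might still be found.
If the guarantee is required only on a restricted family of distributions, Equation~\ref{eq:third} asks only that each difference $L_K-L_H$ have mean zero under every member of that family.
For a small family, nonzero functions can have this property.
We leave open whether that freedom yields decompositions that are useful in applications.

\appendix

\section{Example~\ref{ex:fanova}: FANOVA with two binary covariates}
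\label{app:fanova}

The form of the interaction term below is a special case of the basis of \citet{ferrere2026}; we derive it for completeness.
Let $s(x)=(-1)^{x_1+x_2}$.
The interaction $L_K$ is orthogonal in $L^2(K)$ to all functions of $x_1$ alone and all functions of $x_2$ alone.
Hence the $2\times2$ table $L_K(x)k(x)$ has zero row and column sums, and $L_K=\alpha s/k$ for some scalar $\alpha$.
The remainder $f-L_K$ is a function of $x_1$ plus a function of $x_2$, so $\sum_x s(x)\bigl(f(x)-L_K(x)\bigr)=0$.
For $f(x)=x_1x_2$ this reads $\alpha\sum_x1/k(x)=1$, which gives the formula in Example~\ref{ex:fanova}.

For $r\in\{1,2\}$ and $0<t<1/3$, define $K^{r,t}\in\intsim$ by
\[
k(0,0)=t,\qquad k(0,1)=rt,\qquad k(1,0)=k(1,1)=\frac{1-(1+r)t}{2}.
\]
As $t\to0$, we have $L_{K^{r,t}}(0,0)\to r/(1+r)$.
So the values at $K^{1,t}$ and $K^{2,t}$ differ by $1/6$ in the limit, while the $\ell^1$ distance between these distributions is $2t$.
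Thus $K\mapsto L_K(0,0)$ is not Lipschitz on $\intsim$.

The set $\intsim$ is bounded and convex.
If the second derivative were bounded there, integrating along segments would bound the first derivative, and integrating again would make the map Lipschitz.
The second derivative is therefore unbounded.

\end{document}
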